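\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hyp}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\indd}{\mathds{1}}
\DeclareMathOperator{\diam}{diam}

\title{A short consistency proof for transfer learning\\ with causal forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The offset method corrects the outcomes of a large source sample with a shift learned on a small target sample. Jocteur, Maume-Deschamps and Ribereau train the causal forest HTERF on the corrected outcomes. Their main theorem is the $L^1$-consistency of this forest for the Conditional Average Treatment Effect (CATE) of the target domain.\\
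We give a short proof of this theorem. It consists in summing, over the leaves of one tree, the equation that defines a leaf mean, and the only result it quotes is Hoeffding's inequality. It works for any number of trees, does not use honesty, and gives an explicit error bound. We also spell out the conventions that the original statement leaves implicit, such as positivity of the propensity score, and show that the statement is false without them.
\end{abstract}

{\bf keywords: }{causal forest, transfer learning, offset method, consistency, data-dependent partitions}

\section{Introduction}\label{sec:intro}

Treatment effects often have to be estimated in a population where few units are observed, while many units are available from a related population. When the two populations share the law of the covariates but not the conditional law of the outcomes, one speaks of \textit{model shift}. The \textit{offset method} of \citet{wang2014} estimates the difference between the two regression functions and adds it to the source outcomes. \citet{jmr2026} combine this method with the causal forest HTERF \citep{jmr2024}. Their Theorem~2 states that the resulting estimator of the target \textit{Conditional Average Treatment Effect} (CATE) is $L^1$-consistent.

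The difficulty is that the fitted offset depends on the whole source sample. The corrected outcomes are therefore dependent, and each split may depend on all of them. The original proof, which is the only one we know of, introduces an auxiliary sample and a dummy forest. It bounds the variance of the dummy weights, which ties the number of trees to the sample size, and then compares the dummy forest with the real one. It imports a Vapnik--Chervonenkis lemma and two parts of the consistency proof of HTERF, as well as a lemma of \citet{meinshausen2006}.

In this work, we integrate the error of a single tree against the propensity score. Each leaf then receives a weight that is nearly proportional to the number of observations averaged in it. The denominators of the leaf means disappear, and the offset errors add up to their plain empirical mean, however they depend on one another.

Our contributions are the following:
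\begin{itemize}
\item We prove the consistency theorem, for both variants of the algorithm at once, from one identity and two elementary lemmas.
\item We remove the conditions on the number of trees and on honesty, and obtain a bound that is linear in the offset error.
\item We show that the conventions under which we read the original statement (Remark~\ref{rem:conv}) cannot be dropped.
\end{itemize}

Section~\ref{sec:background} gives the background and discusses earlier work, and Section~\ref{sec:offset} recalls the algorithm. The theorem is stated and proved in Section~\ref{sec:conv}, with the two lemmas proved in Appendix~\ref{sec:proofs}. The remaining parts are not needed for the proof: Section~\ref{sec:examples} contains the counterexamples, Section~\ref{sec:discussion} a short discussion, and Appendix~\ref{sec:bound} the explicit bound.

\section{Some background}\label{sec:background}

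This section fixes the notation and describes the work on which we build.

\subsection{The causal framework}

A unit has covariates $\X\in\mathbb{R}^d$, a binary treatment $W$ and potential outcomes $Y(0),Y(1)$, of which $Y=Y(W)$ is observed. We write
\[
\tau_w(\x)=\EE[Y(w)\mid\X=\x],\qquad \tau=\tau_1-\tau_0,
\]
so that $\tau$ is the CATE. It is identified under the two conditions of \citet{rosenbaum1983}. \textit{Unconfoundedness} says that $W$ is independent of $(Y(0),Y(1))$ given $\X$. \textit{Positivity} says that $0<\PP(W=1\mid\X)<1$ almost surely. Superscripts $s$ and $t$ refer to the source and target domains, and we set
\[
e_w(\x)=\PP(W^s=w\mid\X^s=\x),\qquad w\in\{0,1\}.
\]

\subsection{HTERF}

Let $(W_i,\X_i,Y_i)_{i\le n}$ be the training data. A tree uses a random vector $\Theta$, independent of all the data. This vector selects a subsample on which the splitting criterion is computed, the candidate variables at each node, and a set $I\subset\{1,\dots,n\}$ of $m$ indices used for estimation. Here $m$ is deterministic and $m/n$ is bounded away from $0$.

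Successive splits along the coordinates partition the covariate space into rectangles, the leaves. The form of the splitting criterion will not matter. Let $A(\x)$ be the leaf containing $\x$, and let
\[
N_w(A)=\#\{i\in I: W_i=w,\ \X_i\in A\}.
\]
The tree estimates $\tau_w(\x)$ by the leaf mean
\begin{equation}\label{eq:tree}
T_w(\x)=\frac{1}{N_w(A(\x))}\sum_{i\in I:\ W_i=w,\ \X_i\in A(\x)}Y_i,
\end{equation}
with $0/0=0$. The forest estimates the CATE by the average of $T_1-T_0$ over $B$ independent copies of $\Theta$.

\subsection{Data-dependent partitions}

\citet{lugosi1996} and \citet{nobel1996} proved that a histogram on a data-dependent partition is consistent if the cells are few, shrink, and come from a family of low complexity. Our proof follows their plan of adding up uniform deviations over the cells. \citet{wager2015} obtained sharp uniform concentration of leaf means by enclosing rectangles between members of a finite family. Lemma~\ref{lem:dev} is a crude form of this standard device. The shrinking of the leaves under balanced splits in random directions is due to \citet{meinshausen2006}, and Lemma~\ref{lem:diam} proves it by passing from counts to volumes, as in \citet{wager2018}. The reduction of a forest to one tree is also standard, see \citet{biau2008}.

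The auxiliary-sample method of \citet{jmr2024,jmr2026} appears in \citet{elie2022}. More recently, \citet{bladt2026} gave elementary consistency proofs for trees whose partition is independent of the estimation sample. The regression results above concern independent responses, so they do not cover corrected outcomes. For regression on estimated outcomes, \citet{kennedy2023} gives general bounds when the two stages use independent samples, which is not the case here. What we add is the observation that the summation over cells handles estimated outcomes with no further argument.

\section{The offset approach}\label{sec:offset}

We observe a source sample $(W_i^s,\X_i^s,Y_i^s)_{i\le n}$ and a labeled target sample $(W_j^t,\X_j^t,Y_j^t)_{j\le n_l}$. The estimator analyzed by \citet{jmr2026} is built in four steps.
\begin{enumerate}
\item Fit regression functions $\hat f^s_0,\hat f^s_1$ to the source sample.
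\item Fit $\hat f^o_0,\hat f^o_1$ by regressing the residuals $R_j=Y_j^t-\hat f^s_{W_j^t}(\X_j^t)$ on $(\X_j^t,W_j^t)$.
\item Set $Y_i^{new}=Y_i^s+\hat f^o_{W_i^s}(\X_i^s)$.
\item Train HTERF on $(W_i^s,\X_i^s,Y_i^{new})_{i\le n}$, and call the result $\hat\tau^{new}_{B,n}$.
\end{enumerate}
The regression methods in the first two steps are arbitrary. The two treatment groups may be fitted separately (Algorithm~2 of that paper) or jointly, with $\hat f_w=\hat f(\cdot,w)$ (Algorithm~3). Our notation covers both variants.

\section{Convergence result}\label{sec:conv}

We list only the assumptions of \citet{jmr2026} that we keep. Limits are taken along any sequence of sample sizes with $n,n_l\to\infty$.

\begin{hyp}\label{hyp:model}\leavevmode
\begin{itemize}
\item The two samples are i.i.d.\ and independent of each other, and both domains are unconfounded.
\item $\X^s$ and $\X^t$ have the same law $\mu$ on a compact rectangle $\mathcal X$. This law has independent coordinates and a density bounded between two positive constants.
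\item There are continuous functions $f_w^s$ and $f_w^o$, with $\tau_w^t=f_w^s+f_w^o$, such that
\[
Y^s=f^s_{W^s}(\X^s)+\varepsilon^s_{W^s},\qquad
Y^t=\tau^t_{W^t}(\X^t)+\varepsilon^t_{W^t}.
\]
In each domain, $\varepsilon_0$ and $\varepsilon_1$ are centered, and each is independent of $(\X,W)$.
\end{itemize}
\end{hyp}

\begin{hyp}\label{hyp:trees}
There are constants $0<\delta\le 1/2$ and $0<\pi\le1$, and sequences $k_n$ and $K_n$ with $k_n/\sqrt{n\ln n}\to\infty$ and $K_n=o(n)$, such that a tree has the following properties.
\begin{enumerate}
\item Every leaf $A$ satisfies $k_n\le N_w(A)\le K_n$ for $w=0,1$.
\item Every child $A'$ of a node $A$ satisfies $N_w(A')\ge\delta N_w(A)$ for $w=0,1$.
\item Whenever a node is split, each coordinate is used with probability at least $\pi/d$, conditionally on the preceding splits.
\end{enumerate}
Items 1 and 2 are allowed to fail on an event of probability $p_n\to0$.
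\end{hyp}

We split each corrected outcome as $Y_i^{new}=Z_i+E_i$, where
\[
Z_i=Y_i^s+f^o_{W_i^s}(\X_i^s),\qquad
E_i=\big(\hat f^o_{W_i^s}-f^o_{W_i^s}\big)(\X_i^s).
\]
The $E_i$ are the offset error terms, denoted by $E^o,E^o_0,E^o_1$ in \citet{jmr2026}. The triples $(W_i^s,\X_i^s,Z_i)$ are i.i.d., and Assumption~\ref{hyp:model} gives
\begin{equation}\label{eq:mean}
\EE[Z\mid\X^s,W^s]=\tau^t_{W^s}(\X^s).
\end{equation}
We measure the offset error by
\[
\rho_n=\EE\Big[\frac1m\sum_{i\in I}|E_i|\Big]\le\max_{i\le n}\|E_i\|_{L^2}.
\]

\begin{theorem}\label{theo:main}
Suppose that Assumptions~\ref{hyp:model} and~\ref{hyp:trees} hold and that $Y^s$ and the $E_i$ are bounded by a constant. Suppose that the error terms $E_i$ tend to $0$ in $L^2$, or only that $\rho_n\to0$. Let $\X\sim\mu$ be an independent test point. Then, for any numbers of trees $B=B_n\ge1$,
\[
\EE\Big[\big|\hat\tau^{new}_{B,n}(\X)-\tau^t(\X)\big|\,\indd_{\{0<e_1(\X)<1\}}\Big]\longrightarrow0.
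\]
In particular, under positivity,
\[
\EE\Big[\big|\hat\tau^{new}_{B,n}(\X)-\tau^t(\X)\big|\Big]\underset{n,n_l\to\infty}{\longrightarrow}0.
\]
\end{theorem}

\begin{remark}
Theorem~2 of \citet{jmr2026} is the case $k_n=C\sqrt n(\ln n)^\beta$ with $\beta>5/2$. The rest of our Assumption~\ref{hyp:trees} consists of items 4--7 of theirs. Thus $\beta>1/2$ is enough. We do not need their bounds on $B$, the maximal height of the trees, or the disjointness of the two subsamples.
\end{remark}

\begin{remark}\label{rem:conv}
We have made explicit three conventions that are implicit in the original statement. The statement is false if any one of them is dropped.
\begin{enumerate}
\item[(a)] \textit{Positivity.} It is not listed there, but it is presupposed when the proof expresses $\tau_w^t(\x)$ by conditioning on $\X=\x$ and $W=w$. We need no uniform lower bound on $e_w$. See Section~\ref{sec:pos}.
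\item[(b)] \textit{The error terms are those that occur in $Y^{new}$.} The original proof treats them as having the same law as the errors at a fresh point. Section~\ref{sec:fresh} shows that the two can differ, and gives conditions under which convergence at a fresh point is enough.
\item[(c)] \textit{The estimation subsample is a non-vanishing fraction of the data.} If $m=o(n)$, the condition $K_n=o(n)$ says nothing. For instance, with $e_1=1/2$ and $m=\lceil3k_n\rceil$, no split is possible and the estimator is constant in $\x$. The proof only uses $K_n=o(m)$.
\end{enumerate}
\end{remark}

Applying to each coordinate its distribution function is a homeomorphism from $\mathcal X$ onto $[0,1]^d$ that maps rectangles to rectangles. We may therefore assume that $\mu$ is Lebesgue measure on $[0,1]^d$. Diameters are taken in the $\ell^1$ norm. We write $P_mV=m^{-1}\sum_{i\in I}V_i$ and $\indd_A=\indd_{\{\X^s\in A\}}$. If $V$ is a function of one source observation, $PV$ denotes its integral against the law of that observation.

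\begin{lemma}\label{lem:dev}
Let $V$ be a fixed function of one source observation, with $|V|\le1$. With probability at least $1-4/m^2$, all rectangles $A\subset[0,1]^d$ satisfy
\[
\big|(P_m-P)(V\indd_A)\big|\le\eta:=2\sqrt{\frac{(d+1)\ln m}{m}}+\frac{4d}{m}.
\]
\end{lemma}

\begin{lemma}\label{lem:diam}
Under Assumptions~\ref{hyp:model} and~\ref{hyp:trees}, $\sup_{\x}\EE[\diam A(\x)]\to0$.
\end{lemma}

\noindent Both lemmas are proved in Appendix~\ref{sec:proofs}.

\begin{proof}[Proof of Theorem~\ref{theo:main}]
The trees are identically distributed. By the triangle inequality, it is enough to fix one tree and one $w$ and to show that
\begin{equation}\label{eq:goal}
\EE\int_{\{e_w>0\}}|T_w-\tau_w^t|\,d\mu\longrightarrow0.
\end{equation}
Let $M>0$ bound $|Z_i|+|E_i|$ and $|\tau_w^t|$, so that $|T_w|\le M$. Let $\omega$ be the modulus of continuity of $\tau_w^t$, and put $U=\indd_{\{W^s=w\}}$. We work on the event where item~1 of Assumption~\ref{hyp:trees} holds and the bound of Lemma~\ref{lem:dev} holds for $V=U$ and for $V=UZ/M$. Its probability is at least $1-p_n-8/m^2$.

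Let $A$ be a leaf and let $c$ be the value of $T_w$ on $A$. Definition~\eqref{eq:tree} says exactly that
\begin{equation}\label{eq:identity}
P_m\big[(c-Z)U\indd_A\big]=P_m\big[EU\indd_A\big].
\end{equation}
Since $|c|\le M$, replacing $P_m$ by $P$ changes the left side by at most $2M\eta$. By~\eqref{eq:mean}, this gives
\[
\Big|\int_A(c-\tau_w^t)\,e_w\,d\mu\Big|\le P_m\big[|E|U\indd_A\big]+2M\eta.
\]
On $A$, the function $c-\tau_w^t$ either keeps a constant sign or is bounded in absolute value by $\omega(\diam A)$. Hence we may move the absolute value inside the integral at a cost of $\mu(A)\,\omega(\diam A)$. There are at most $m/k_n$ leaves, and summing over them yields
\begin{equation}\label{eq:key}
\int|T_w-\tau_w^t|\,e_w\,d\mu\le P_m\big[|E|U\big]+\frac{2Mm\eta}{k_n}+\int\omega(\diam A(\x))\,d\mu(\x).
\end{equation}
The first term has expectation at most $\rho_n$. The second tends to $0$, because $m\eta=O(\sqrt{n\ln n})$. The expectation of the third tends to $0$ by Lemma~\ref{lem:diam}, because $\omega$ is bounded and $\omega(0+)=0$. Outside our event, the left side is at most $2M$. The expectation of the left side therefore tends to $0$.

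Finally, for every $\gamma>0$,
\[
\int_{\{e_w>0\}}|T_w-\tau_w^t|\,d\mu\le\frac1\gamma\int|T_w-\tau_w^t|\,e_w\,d\mu+2M\mu(0<e_w<\gamma).
\]
Taking expectations, letting $n,n_l\to\infty$ and then $\gamma\to0$ proves~\eqref{eq:goal}.
\end{proof}

\section{Counterexamples}\label{sec:examples}

This section justifies conventions (a) and (b) of Remark~\ref{rem:conv}. In both examples, $d=1$, $\mu$ is uniform on $[0,1]$, and the two domains have the same propensity score. All the functions $f_w^s$ and $f_w^o$ vanish, so that $\tau^t=0$, and the noises are continuous, centered and bounded by $1/4$. We take $n=n_l^2$, $m=\lfloor n/2\rfloor$, $B=\lceil\sqrt n\rceil$ and $k_n=\sqrt n(\ln n)^3$.

Call a split \textit{admissible} if it satisfies item~2 of Assumption~\ref{hyp:trees} and both children have $N_0,N_1\ge k_n$. The trees make admissible splits, chosen by any criterion, until none is left. Both examples will satisfy, for some $\delta>0$,
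\begin{equation}\label{eq:half}
\int_{J'}e_w\,d\mu\ge2\delta\int_Je_w\,d\mu>0
\end{equation}
for $w=0,1$, every interval $J$ of positive length and each half $J'$ of $J$.

Fix $a>0$. By~\eqref{eq:half} and Lemma~\ref{lem:dev}, outside an event of probability $O(B/m^2)$, the midpoint split of every interval of length at least $a$ is admissible in every tree. This event does not involve the offset estimators, and its probabilities are summable. So the greatest length of a leaf tends to $0$ almost surely, and the forest eventually meets all the conditions of \citet{jmr2026}. Moreover, there is a sequence $a_n\to0$, not depending on the offset estimators, such that all leaves are shorter than $a_n$ with probability tending to~$1$.

\subsection{An example without positivity}\label{sec:pos}

We need a propensity score that satisfies~\eqref{eq:half} and vanishes on a set of positive measure. Doubling weights with such a zero set are known \citep{wik1989}. We build one by a product construction of the kind that goes back to \citet{kahane1969}.

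Start from $g_0=1/8$. The function $g_h$ is constant on each interval of the grid of mesh $4^{-h}$. On each such interval where $g_h<1/4$, obtain $g_{h+1}$ by multiplying $g_h$ by $1,\frac12,\frac32,1$ on the four successive quarters. Elsewhere set $g_{h+1}=g_h$. This is a martingale with values in $[0,3/8]$, and we let $e_1$ be its limit. At almost every point where $1/4$ is never reached, the factor $\frac12$ occurs infinitely often, so the limit is $0$. Thus $e_1\in\{0\}\cup[1/4,3/8]$ almost everywhere. Since $\int e_1\,d\mu=1/8$, we have $\mu(e_1=0)\ge1/2$.

The outer factors equal $1$, so by induction the values of $g_h$ on adjacent grid intervals differ by a factor of at most $3$. These values are the means of $e_1$ on the grid intervals. Given $J$, choose $h$ with $\mu(J)/16<4^{-h}\le\mu(J)/4$. Each half of $J$ contains a grid interval, and $J$ meets at most $17$ of them. Hence~\eqref{eq:half} holds for $w=1$ with $2\delta=3^{-16}/17$. It holds for $w=0$ because $5/8\le e_0\le1$.

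Call an interval \textit{light} if the mean of $e_1$ on it is less than $1/8$. Let $G_n$ be the set of points of $\{e_1>0\}$ that lie in a light interval shorter than $a_n$. Take $\hat f_1^o=\indd_{G_n}$ and $\hat f_0^o=0$. By Lebesgue's differentiation theorem, $\mu(G_n)\to0$. So the offset errors are bounded and tend to $0$ in $L^2$, both at the source points and at a fresh point.

By the same theorem, for almost every $x$ with $e_1(x)=0$, all sufficiently short intervals containing $x$ are light. With probability tending to $1$, every treated point in the leaves containing $x$ then belongs to $G_n$, so that $\hat\tau^{new}_{B,n}(x)\ge\frac34-\frac14$. By Fatou's lemma, the $L^1$ error has lower limit at least $1/4$.

\subsection{Errors at a fresh point}\label{sec:fresh}

One might replace the hypothesis on the $E_i$ by
\begin{equation}\label{eq:fresh}
\EE\int(\hat f_w^o-f_w^o)^2\,d\mu\longrightarrow0,\qquad w=0,1.
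\end{equation}
For arbitrary regression methods, this is not enough. Take $e_1=1/2$ and cut $[0,1]$ into $n^2$ equal intervals. Let $G$ be the union of those that contain a treated source point. Let $\hat f_1^s$ be constant, equal to the integer whose binary digits describe $G$. Rounding any treated target residual reveals $G$, so the second step may return $\hat f_1^o=\indd_G$ (or $0$ if no target unit is treated) and $\hat f_0^o=0$. Then~\eqref{eq:fresh} holds, since $\mu(G)\le1/n$. But with probability tending to $1$, every treated outcome is raised by $1$, and $\hat\tau^{new}_{B,n}\ge1/2$ everywhere.

This example passes the source covariates through the residuals. Bounded noisy residuals carry too little information for that, as we now show with the max-information argument of \citet{dwork2015}.

\begin{proposition}\label{prop:fresh}
Let Assumption~\ref{hyp:model} hold, let $I$ be drawn uniformly, and let $n_l=O(n)$. Suppose that $Y^t$, $\hat f_w^s$ and $\hat f_w^o$ are bounded by a constant and that the target noises have bounded densities. Then~\eqref{eq:fresh} implies $\rho_n\to0$, whatever the regression methods.
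\end{proposition}

\begin{proof}
Put $\varphi=\min(1,\sum_w|\hat f_w^o-f_w^o|)$ and $\bar\varphi=n^{-1}\sum_i\varphi(\X_i^s)$. By boundedness, it is enough to show that $\bar\varphi\to0$ in probability. Let $S$ collect the target covariates, the target treatments and any random seeds of the second step. It is independent of the source sample, and $\varphi$ is determined by $S$ and $R=(R_j)_{j\le n_l}$. Given $S$, the source sample and the $\hat f^s_w$, the vector $R$ has a density bounded by $\kappa^{n_l}$ and supported in $[-b,b]^{n_l}$, for some constants $\kappa$ and $b$.

Fix $a,\lambda>0$. A deterministic $\varphi$ with values in $[0,1]$ and $\int\varphi\,d\mu\le\exp(-\lambda)$ satisfies $\int\exp(\lambda\varphi)\,d\mu\le2$ by convexity. For such a function, Markov's inequality gives $\PP(\bar\varphi>a)\le2^n\exp(-\lambda an)$. We bound the density of $R$ by $\kappa^{n_l}$ and apply this inequality for each fixed value of $(S,R)$. By Fubini's theorem,
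\[
\PP\Big(\bar\varphi>a,\ \int\varphi\,d\mu\le\exp(-\lambda)\Big)\le(2b\kappa)^{n_l}\,2^n\exp(-\lambda an).
\]
The right side tends to $0$ if $\lambda$ is a large enough constant. By~\eqref{eq:fresh}, $\PP(\int\varphi\,d\mu>\exp(-\lambda))$ tends to $0$ as well.
\end{proof}

\section{Discussion}\label{sec:discussion}

The consistency of the causal offset method follows from identity~\eqref{eq:identity}, once the leaves are known to be few and small. The trees need not be independent of the outcomes they average, and averaging over trees plays no role. The argument applies to any forest that satisfies Assumption~\ref{hyp:trees} and to any bounded correction of the outcomes whose mean absolute error tends to $0$.

Like the original theorem, our result takes the convergence of the offset errors as a hypothesis. It would be useful to have rates for $\rho_n$ when the first two steps use regression forests. Together with Appendix~\ref{sec:bound}, they would give a rate for the whole procedure.

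\appendix

\section{Proof of results}\label{sec:proofs}

We use the inequality of \citet{hoeffding1963}: the mean of $m$ i.i.d.\ variables with values in $[0,1]$ differs from its expectation by more than $u$ with probability at most $2\exp(-2mu^2)$.

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Condition on $I$, and suppose first that $0\le V\le1$. Partition each axis into $m$ equal intervals. At most $m^{2d}$ nonempty rectangles are unions of cells of this grid. Take $u=\sqrt{(d+1)\ln m/m}$. By Hoeffding's inequality and a union bound, all of them satisfy $|(P_m-P)(V\indd_A)|\le u$ with probability at least $1-2/m^2$.

Any rectangle $A$ lies between two grid rectangles $A^-\subset A\subset A^+$, the first possibly empty, with $\mu(A^+\setminus A^-)\le2d/m$. Since $V\indd_{A^-}\le V\indd_A\le V\indd_{A^+}$, its deviation is at most $u+2d/m=\eta/2$. For a general $V$, apply this to the positive and negative parts.
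\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:diam}]
Let $r$ be the largest integer such that
\begin{equation}\label{eq:r}
\delta^r\ge\max(3\eta,\,2K_n/m).
\end{equation}
Then $r\to\infty$, and we may assume $r\ge1$. Consider the event where items 1 and 2 of Assumption~\ref{hyp:trees} hold and the bound of Lemma~\ref{lem:dev} holds for $V=1$. On this event, a node $A$ of depth $h$ has $P_m\indd_A\ge\delta^h$, while a leaf has $P_m\indd_A\le2K_n/m$. So every leaf has depth at least $r$, and every node of depth at most $r$ satisfies
\[
\tfrac23P_m\indd_A\le\mu(A)\le\tfrac43P_m\indd_A.
\]
By item~2, each of the first $r$ splits on any path therefore gives both children at least a fraction $\delta/2$ of the volume. It thus multiplies the side being cut by at most $q=1-\delta/2$.

Fix $\x$ and a coordinate $j$. Let $H$ be the depth of $A(\x)$, and let $S_h$ count the splits along $j$ among the first $h$ splits on the path to $\x$. By item~3,
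\[
\EE\big[q^{S_{h+1}}\indd_{\{H\ge h+1\}}\big]\le\Big(1-\frac{\pi\delta}{2d}\Big)\EE\big[q^{S_h}\indd_{\{H\ge h\}}\big].
\]
The $j$-th side of $A(\x)$ is at most $q^{S_r}\indd_{\{H\ge r\}}$ on our event, and at most $1$ outside it. Iterating and summing over $j$, we get
\begin{equation}\label{eq:diam}
\EE[\diam A(\x)]\le d\Big(1-\frac{\pi\delta}{2d}\Big)^r+d\Big(p_n+\frac4{m^2}\Big).
\end{equation}
The right side does not depend on $\x$ and tends to $0$.
\end{proof}

\section{Generalization bound}\label{sec:bound}

In the setting of Theorem~\ref{theo:main}, suppose that $\gamma\le e_1\le1-\gamma$ for some $\gamma>0$. Suppose also that $\tau_0^t$ and $\tau_1^t$ are $L$-Lipschitz for the $\ell^1$ norm, in the coordinates where $\mu$ is uniform. Take expectations in~\eqref{eq:key}, insert~\eqref{eq:diam} and add over $w=0,1$. With $r$ as in~\eqref{eq:r}, this gives, for every $B\ge1$,
\[
\EE\Big[\big|\hat\tau^{new}_{B,n}(\X)-\tau^t(\X)\big|\Big]\le\frac{\rho_n}{\gamma}
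+\frac1\gamma\Big[\frac{4Mm\eta}{k_n}+2Ld\Big(1-\frac{\pi\delta}{2d}\Big)^r+\zeta_n\Big],
\]
where $\zeta_n=(4M+2Ld)(p_n+8/m^2)$. The first term is the cost of estimating the offset. The second is the bound that the same argument gives when the offset is known.

\end{document}
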